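# Minimax Regret of Sparse Linear Bandits over Small Action Spaces, with and without Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $k$ random arms, horizon $T$, and an $s$-sparse parameter in $\mathbb R^d$. For covariates with independent sub-Gaussian coordinates, Wang, Chen, Fang, Wang and Li (2020) obtained regret $\tilde O(\sqrt{sT}+s^{7/2})$ by best subset selection. We show that, for $2\le k\le d$ and $s$ at most a small fraction of $d$, the minimax regret in their model is
$$\sqrt{\log k}\;\min\big\{T,\sqrt{sT\log(ed/s)}\big\}$$
up to constants, at every horizon. A polynomial-time algorithm attains it. We also answer their question about dependent coordinates. A second algorithm has the same leading term under a small-ball condition that allows dependent coordinates, singular covariances and arbitrary dependence among arms. If independence is dropped and nothing replaces it, the regret can be polynomial in $k$.

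## 1 Introduction

In a contextual bandit, a decision-maker repeatedly picks one of several options and sees the outcome of that option only. Recommendation and sequential treatment assignment are typical applications. In the linear version, period $t\in[T]$ begins with a tuple $\mathbf X_t=(X_{t,1},\dots,X_{t,k})$ of covariates in $\mathbb R^d$. The decision-maker selects an arm $i_t$ and observes
$$Y_t=\langle X_t,\theta^*\rangle+\varepsilon_t,\qquad X_t:=X_{t,i_t}.$$
The loss relative to an oracle who knows $\theta^*$ is the regret
$$R_T=\sum_{t=1}^T\Big(\max_{i}\langle X_{t,i},\theta^*\rangle-\langle X_t,\theta^*\rangle\Big).$$

When $d$ far exceeds $T$, one assumes that $\theta^*$ has at most $s$ nonzero entries. Wang et al. (2020) treat this problem for i.i.d. arms with independent coordinates. With probability $1-\delta$, their main result (Theorem 2) bounds $R_T$ by a leading term of order at least $\sqrt{sT}\log^2(kTd/\delta)\log^{5/2}T$, plus a start-up term $\tilde O(s^{7/2})$. Ignoring logarithms, the first term dominates only when $T\gtrsim s^6$. Their algorithm solves NP-hard subproblems, and they leave dependent coordinates as an open problem.

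### 1.1 Literature Review

Without sparsity, SupLinUCB-type algorithms have regret $\tilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). Reductions to regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) can exploit sparsity for general bounded models. They give $\tilde O(\sqrt{ksT})$, which is polynomial in $k$.

A second line of work assumes that greedily selected covariates are well conditioned. Under such a diversity condition, Ren and Zhou (2024) prove that greedy Lasso has regret $\tilde O(\sqrt{sT})$. Wen, Li and Zheng (2026) obtain this order for quantile rewards with $k=O(\log T)$. Lee, Hwang and Oh (2025) require a margin condition and compatibility on the optimal arm.

These conditions do not hold uniformly in the model of Wang et al. Take Rademacher coordinates and $\theta^*=\mathbf e_1+\mathbf e_2$. The optimal arm starts with $(1,1)$ except with probability $(3/4)^k$. Its second moment along $\mathbf e_1-\mathbf e_2$ is therefore exponentially small in $k$.

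Known lower bounds include $\sqrt{sT}$ (Ren and Zhou, 2024) and, in the quantile model, $\sqrt{sT\log(ed/s)}$ (Wen et al., 2026). Neither grows with $k$. For dense Gaussian bandits with fixed $k$, Singhvi, Zou and Bhattacharjee (2026) show that arm selection does not change the limiting spectrum of the design. Our Lemma 2 uses a related, non-asymptotic effect.

**Table 1.** Upper bounds, with scale parameters and confidence level fixed.

| Paper | Covariates | Regret |
|---|---|---|
| Simchi-Levi and Xu (2022) | general, bounded rewards | $\tilde O(\sqrt{ksT})$ |
| Ren and Zhou (2024) | diverse under greedy selection | $\tilde O(\sqrt{sT})$ divided by diversity constants |
| Wang et al. (2020) | independent coordinates | $\tilde O(\sqrt{sT}+s^{7/2})$ |
| **Theorem 1** (polynomial time) | independent coordinates, $k\le d$ | $O(\sqrt{sT\log(ed/s)\log k})$ |
| **Theorem 2** | small-ball condition | $O(\sqrt{sT\log(ed/s)\log k})+\tilde O(s)$ |

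### 1.2 Major Contributions

We remove all excess logarithms from the bound of Wang et al., reduce its start-up term to $\tilde O(s)$, and dispense with best subset selection. We prove a matching lower bound. We then remove independence at no cost in the leading term. The key observation is that choosing among $k$ arms can make the design degenerate in only $O(\log k)$ directions.

The following corollary summarizes Theorems 1–3. The assumptions are stated in Section 3.1.

**Corollary 1.** *Fix $\sigma,\nu,r>0$, $\rho\in(0,\sigma^2]$ and a sufficiently small constant $\delta$. Let $2\le k\le d$ and $d\ge Cs$ for a large absolute constant $C$. Under Assumptions 1 and 3, for every $T\ge1$, the smallest regret that a policy can guarantee with probability $1-\delta$ is of order*
$$\sqrt{\log k}\,\min\big\{T,\sqrt{sT\log(ed/s)}\big\},$$
*and Algorithm 1 attains it. Under Assumptions 2 and 3 with $\kappa$ fixed, Algorithm 2 attains the same bound whenever $T\ge s\log(ed/s)\log^3k$.*

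Several ingredients are borrowed.

- Doubling epochs, and a growing support whose complement acts as independent noise, come from Wang et al. (2020).
- Balancing estimated regret against coverage comes from Agarwal et al. (2014) and Simchi-Levi and Xu (2022); see also Qin and Zhang (2026). Lemma 1 is a version of their induction.
- Algorithm 1 uses residual screening (Fan and Lv, 2008), reward-free design (Zanette et al., 2021) and the elliptical potential (Abbasi-Yadkori et al., 2011).
- Algorithm 2 adapts the optimistic exponential weights and the decoupling argument of Zhang (2022), which is related to the information ratio of Russo and Van Roy (2016).

**Notations.** Throughout, $k\ge2$, $1\le s\le d$, $\delta\in(0,1/2]$, and
$$H=s\log\frac{ed}s+\log\frac1\delta,\quad L=\log(2k),\quad L_\delta=\log\frac{2k}\delta,\quad \Lambda=\log\Big(e+\frac TH\Big).$$
We write $\|\cdot\|$ for Euclidean and operator norms, $[x]_S$ for restriction to $S$, and $\|x\|_V^2=x^\top Vx$. For a set $E$ of periods, $\|v\|_E^2=\sum_{t\in E}\langle X_t,v\rangle^2$. A vector $W$ is $\varsigma$-sub-Gaussian if $\mathbb Ee^{\langle a,W\rangle}\le e^{\varsigma^2\|a\|^2/2}$ for all $a$. In the theorems and proofs, $\lesssim$ hides constants that depend only on $\rho/\sigma^2$ or $\kappa$.

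**Paper Organization.** Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodologies

We describe the algorithms for $\sigma=1$. In general, divide the covariates by $\sigma$ and replace $r$ by $\sigma r$.

Both algorithms use consecutive epochs $E_0,E_1,\dots$ of lengths $n_\tau=2^\tau n_0$, and compute an estimate $\hat\theta_\tau$ after $E_\tau$. For a tuple $\mathbf X$, define
$$g_i(\theta)=\max_j\langle X_j,\theta\rangle-\langle X_i,\theta\rangle,\qquad f(v;\theta)=\max_i\Big\{|\langle X_i,v\rangle|-\frac{g_i(\theta)}8\Big\}\ge0 .$$
The function $f$ measures the effect of an estimation error $v$ on arms that look nearly optimal under $\theta$. For $t\in E_\tau$ with $\tau\ge1$, let $g_{t,i}$ and $f_t(v)$ be these quantities at $\mathbf X_t$ and $\hat\theta_{\tau-1}$, and put $g_t=g_{t,i_t}$.

No action in an epoch depends on that epoch's rewards. Ties are broken by a fixed rule.

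### 2.1 Sparse-Screen Algorithm

The first algorithm bases its decisions on a working set of coordinates. It enlarges this set by testing correlations with the residuals.

**Algorithm 1.** Set $S_0=\emptyset$, $\nu_\tau=\nu+2^{-\tau}r$ and $\gamma_\tau=\nu_\tau\sqrt{L_\delta/(Hn_\tau)}$. In epoch $\tau\ge0$, write $x_{t,i}=[X_{t,i}]_{S_\tau}$, $x_t=x_{t,i_t}$ and $V_t=\sum_{t'\in E_\tau,\,t'\le t}x_{t'}x_{t'}^\top$.

1. Split $E_\tau$ into consecutive blocks $B_0,\dots,B_\tau$, with $|B_0|=n_0$ and $|B_j|=N_j:=2^{j-1}n_0$ for $j\ge1$. In $B_0$, play uniformly at random.
2. For $t\in B_j$ with $j\ge1$, play
$$i_t\in\arg\max_i\Big\{\|x_{t,i}\|^2_{V_{t-1}^{-1}}-\frac{g_{t,i}}{\gamma_\tau N_j}\Big\},$$
using the pseudo-inverse if necessary.
3. Let $\hat\theta_\tau$ be the least squares estimate from $E_\tau$ supported on $S_\tau$. Let $\mathbf r\in\mathbb R^{n_\tau}$ be its residual vector.
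4. With $\mathbf x_j=([X_t]_j)_{t\in E_\tau}$, set
$$S_{\tau+1}=S_\tau\cup\Big\{j:\ |\langle\mathbf x_j,\mathbf r\rangle|>\|\mathbf r\|\sqrt{2\log\big(4dT/(sn_\tau)\big)}\Big\}.$$

### 2.2 Sparse-Hedge Algorithm

With dependent coordinates, selection also distorts the coordinates outside the working set. The second algorithm therefore keeps weights on possible estimation errors. An error gains weight when it affects nearly optimal arms, and loses weight when the selected covariates would reveal it.

**Algorithm 2.** Let $C_1$ be a large absolute constant, $b=\nu/\sqrt\Lambda$ and $\lambda_\tau=b^{-1}\sqrt{H\Lambda/(Ln_\tau)}$.

1. Play uniformly in $E_0$. Let $\hat\theta_0$ minimize the squared loss on $E_0$ over $s$-sparse vectors. Define
$$\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta-\hat\theta_0\|_{E_0}\le C_1\nu\sqrt H\},$$
$$\mathcal K=\{v:\|v\|_0\le2s,\ \|v\|_{E_0}\le2C_1\nu\sqrt H\}.$$
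2. Intersect $\mathcal K$ with each coordinate subspace of dimension $\min\{2s,d\}$. In each intersection, take a maximal subset that contains $0$ and is $2C_1\nu H/\sqrt T$-separated in $\|\cdot\|_{E_0}$. Let $\mathcal D$ be the union of these subsets.
3. Begin each epoch $\tau\ge1$ with unit weights on $\mathcal D$. In period $t$, draw $v_t$ with probability proportional to its weight, and play an arm attaining the maximum in $f_t(v_t)$. Then multiply the weight of every $v\in\mathcal D$ by
$$\exp\Big(\lambda_\tau\min\{f_t(v),b\}-\min\{\langle X_t,v\rangle^2/b^2,1\}\Big).$$
4. After the epoch, let $\hat\theta_\tau$ minimize the squared loss on $E_\tau$ over $\Theta$.

## 3 Theoretical Results

### 3.1 Assumptions

The tuples $\mathbf X_t$ are i.i.d. over time, with an unknown law. Assumptions 1 and 3 together form the model of Wang et al. (2020).

**Assumption 1.** The arms are i.i.d. copies of a vector $X$ such that:

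- (A1) $X$ is $\sigma$-sub-Gaussian;
- (A2) $\mathbb E[X]_j^2\ge\rho>0$ for every $j$;
- (A3) the coordinates of $X$ are independent.

**Assumption 2.** We have $X_{t,i}=AZ_{t,i}$ for an unknown, possibly rectangular matrix $A$ with $\|A\|\le1$. The tuples $(Z_{t,1},\dots,Z_{t,k})$ are i.i.d. over time. Within a tuple, the vectors may have different laws and arbitrary dependence. For some $\kappa\in(0,1]$, each $Z=Z_{t,i}$ satisfies:

- (A1′) $Z$ is $\sigma$-sub-Gaussian;
- (A2′) $\mathbb EZZ^\top\succeq\kappa\sigma^2\mathbf I$;
- (A3′) $\mathbb P(\|PZ\|^2\le\kappa\sigma^2q)\le2e^{-\kappa q}$ for every orthogonal projection $P$, where $q$ is its rank.

**Assumption 3.** We have $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le r$. The noises are $\nu$-sub-Gaussian. They are independent of each other, of the offered covariates, and of the policy's randomization.

**Proposition 1.** *Let $Z$ be $\sigma$-sub-Gaussian with $\mathbb EZZ^\top\succeq\rho\mathbf I$. Then (A2′) and (A3′) hold, with $\kappa$ depending only on $\rho/\sigma^2$, in each of these cases:*

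*(a) $Z$ has independent coordinates.*

*(b) $\mathbb P(|\phi(Z)-\mathbb E\phi(Z)|\ge y)\le2e^{-y^2/(2\sigma^2)}$ for all $y>0$ and all convex $1$-Lipschitz $\phi$.*

Thus Assumption 1 implies Assumption 2. The latter also covers linear images of product laws, including every centered Gaussian with covariance $\preceq\sigma^2\mathbf I$, singular or not. Case (b) covers centered non-degenerate laws with a log-Sobolev inequality.

### 3.2 Regret Analysis of Sparse-Screen

**Theorem 1.** *Under Assumptions 1 and 3, run Algorithm 1 with $n_0=\lceil C_*(H\Lambda+L)\rceil$, where $C_*$ is sufficiently large in terms of $\rho/\sigma^2$. With probability at least $1-\delta$,*
$$R_T\lesssim\nu\sqrt{HTL_\delta}+(\nu+\sigma r)\sqrt{L_\delta}\,\Lambda(H\Lambda+L),$$
*and the algorithm uses $O\big(T[d+k(s+\log(1/\delta))^2]\big)$ arithmetic operations.*

If $k\le d$, then $L\lesssim H$. Also $H\Lambda^2\lesssim\sqrt{HT}$ for $T\ge H$, so the second term is then of the order of the first. For $T\le H$ and fixed $\delta$, every policy has regret $O(\sigma rT\sqrt L)$ by fact (F1) of Appendix E. This gives the first upper bound in Corollary 1. Theorem 1 is proved in Appendix A.

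### 3.3 Regret Analysis of Sparse-Hedge

**Theorem 2.** *Under Assumptions 2 and 3, run Algorithm 2 with $n_0=\lceil C_*H\Lambda(L+\Lambda)\rceil$, where $C_*$ is sufficiently large in terms of $\kappa$. With probability at least $1-\delta$,*
$$R_T\lesssim\nu\sqrt{HTL}+\sigma r\sqrt L\,H\Lambda(L+\Lambda).$$

The bound does not depend on the conditioning of $A$. When $T\gtrsim HL^3$ we have $\Lambda(L+\Lambda)\lesssim\sqrt{T/H}$, which gives the last claim of Corollary 1. Theorem 2 is proved in Appendix B.

### 3.4 Lower Bounds

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge Cs$ and $2\le k\le e^{\sqrt{sd}}$. Let the arms be i.i.d. $N(0,\sigma^2\mathbf I)$ and the noises i.i.d. $N(0,\nu^2)$. For every $T$ and every policy, some $\theta^*$ with $\|\theta^*\|_0\le s$ and $\|\theta^*\|\le r$ satisfies*
$$\mathbb P\Big(R_T\ge c\sqrt{\log k}\,\min\big\{\nu\sqrt{sT\log(ed/s)},\ \nu T,\ \sigma rT\big\}\Big)\ge c .$$

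Since $d\le e^{\sqrt d}$, this completes the proof of Corollary 1. The next result shows that (A3) needs some replacement. It adapts the fixed-action construction of Hao, Lattimore and Wang (2020) to i.i.d. arms.

**Proposition 2.** *For $d>k\ge2$, there is a $1$-sub-Gaussian law on $\mathbb R^d$ with covariance $\succeq\mathbf I/2$ for which the following holds. With i.i.d. arms and $N(0,1)$ noise, every policy has*
$$\sup_{\|\theta^*\|_0\le2,\ \|\theta^*\|\le1}\mathbb ER_T\gtrsim\min\{\sqrt{kT},T^{2/3}\}.$$

Both results are proved in Appendix C.

## 4 Conclusion

We determined the minimax order of the regret jointly in $s,d,k,T$ for independent coordinates, and attained it in polynomial time. A small-ball condition suffices for the same leading term. Algorithm 2 is not polynomial-time, and we do not know whether an efficient algorithm can match it under Assumption 2. We have not optimized the dependence on $\rho/\sigma^2$ or $\kappa$, and we report no experiments.

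# Appendix

## A Proof of Theorem 1

We begin with conventions and a lemma shared by both upper bounds. The standard facts (F1)–(F6) are listed in Appendix E.

Take $\sigma=1$. Put $m(v)=\max_i|\langle X_i,v\rangle|$, and write $m_t(v)$ for its value in period $t$. Let $\|v\|_*=\|A^\top v\|$, with $A=\mathbf I$ under Assumption 1. The symbol $\mathbb E_{\mathbf X}$ integrates over a fresh tuple only, and $\mathbb E_t$ conditions on all periods before $t$.

If $n_0\ge T$, then (F1) gives $R_T\le2\sum_{t\le n_0}m_t(\theta^*)\lesssim r\sqrt Ln_0$ with probability $1-\delta$, which suffices. Otherwise let the last epoch run to completion, which can only increase the regret. Then $n_\tau\le2T$, $\sum_\tau n_\tau\le4T$, and there are $O(\Lambda)$ epochs. For $H\le n\le2T$, put $u(n)=\log(6T/n)$ and $H_n=Hu(n)$. We have
$$1\le u(n)\le3\Lambda,\qquad\sum_\tau\sqrt{n_\tau}\,u(n_\tau)\lesssim\sqrt T.\tag{1}$$
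In particular, $H_n/n_0\le3/C_*$ for both algorithms.

An assertion holds *at level $n$* if its conditional failure probability is at most $\delta n/(C_0T)$, where $C_0$ is a large absolute constant. Note that $\log(C_0T/(\delta n))\lesssim H_n$. Each epoch and each block uses a bounded number of assertions at the level of its own length. A bounded number of further assertions fail with probability $\delta/C_0$ each. The total failure probability is therefore at most $\delta$.

Let $\Delta_\tau=\hat\theta_\tau-\theta^*$. Define
$$z_0=m(\Delta_0),\qquad z_\tau=f(\Delta_\tau;\hat\theta_{\tau-1})\ \ (\tau\ge1),\qquad\zeta_\tau=\mathbb E_{\mathbf X}z_\tau .$$
Let $G_\tau$ be the sum of $g_t$ over the periods of $E_\tau$ in which play is not uniform. Let $N$ be the total number of uniform periods.

**Lemma 1.** *For either algorithm, with probability at least $1-5\delta/C_0$,*
$$R_T\lesssim r\sqrt L\,N+\sum_{\tau\ge0}\Big(G_\tau+n_\tau\zeta_\tau+\|\Delta_\tau\|_*\sqrt{Ln_\tau H_{n_\tau}}\Big).$$

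Lemma 1 is proved in Appendix D. We now bound its terms for Algorithm 1.

Fix an epoch, and abbreviate $S=S_\tau$, $p=|S|$, $n=n_\tau$ and $\gamma=\gamma_\tau$. Let $\mathcal G$ be generated by the earlier epochs, the randomization in this epoch, and the $S$-coordinates of all its covariates. Since $\hat\theta_{\tau-1}$ is supported in $S$, all actions of the epoch are $\mathcal G$-measurable. Given $\mathcal G$, the entries $[X_t]_j$ with $j\notin S$ and the noises are therefore independent, with their original laws.

**Step 1. Control the working set.** Let $j\notin S\cup\operatorname{supp}\theta^*$. Given $\mathcal G$, the column $\mathbf x_j$ is independent of $\mathbf r$. Given also $\mathbf r$, such indices are added independently, each with probability at most $sn/(2dT)$. The total number $F$ of false additions over all epochs thus satisfies $\mathbb Ee^F\le e^{2(e-1)s}$. With probability $1-\delta/C_0$,
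$$|S_\tau|\le5s+\log(C_0/\delta)\lesssim H\quad\text{for all }\tau.\tag{2}$$

Put $\omega_\tau=\|[\theta^*]_{S_\tau^c}\|$. We show by induction that
$$\omega_\tau\le\nu_\tau,\qquad\omega_{\tau+1}\lesssim\nu_\tau\sqrt{H_{n_\tau}/n_\tau}.\tag{3}$$
The first inequality holds at $\tau=0$. Assume it at $\tau$. Given $\mathcal G$, the variables
$$\tilde\varepsilon_t=\varepsilon_t+\langle[X_t]_{S^c},[\theta^*]_{S^c}\rangle$$
are independent and $\sqrt2\nu_\tau$-sub-Gaussian.

Let $Q$ project onto the orthogonal complement of the columns $\mathbf x_j$, $j\in S$. Then $\mathbf r=Q\tilde\varepsilon$ and $\operatorname{tr}Q\ge n/2$. Let $J=\operatorname{supp}\theta^*\setminus S$, and let $\mathbf U$ have columns $\mathbf x_j$, $j\in J$. Let $\Sigma\succeq\rho\mathbf I$ be the diagonal matrix of the corresponding variances. At level $n$,
$$\|\mathbf r\|\lesssim\nu_\tau\sqrt n,\qquad\|\mathbf U^\top Q\varepsilon\|\lesssim\nu\sqrt{nH_n},\qquad\|\mathbf U^\top Q\mathbf U-(\operatorname{tr}Q)\Sigma\|\lesssim\sqrt{nH_n}.$$
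The first bound is (F1). For the second, apply (F1) to $\varepsilon$, and then to $\mathbf U^\top Q\varepsilon$ given $\varepsilon$. For the third, apply (F6) to $\mathbf Ua$ for each $a$ in a $1/4$-net of the unit sphere, of size at most $9^s$.

Since $\mathbf U^\top\mathbf r=\mathbf U^\top Q\mathbf U[\theta^*]_J+\mathbf U^\top Q\varepsilon$, it follows that
$$\|\mathbf U^\top\mathbf r-(\operatorname{tr}Q)\Sigma[\theta^*]_J\|\lesssim\nu_\tau\sqrt{nH_n}.$$
On the missed indices $J\setminus S_{\tau+1}$, the screening rule bounds the norm of $\mathbf U^\top\mathbf r$ by $2\sqrt{H_n}\|\mathbf r\|$. Hence $\rho n\,\omega_{\tau+1}\lesssim\nu_\tau\sqrt{nH_n}$, which is the second inequality in (3). Its constant does not depend on $C_*$. For large $C_*$ it gives $\omega_{\tau+1}\le\nu_\tau/2\le\nu_{\tau+1}$, closing the induction.

**Step 2. Bound the elliptical potential block by block.** Let $\tau\ge1$, and let $V_{(j)}$ be the Gram matrix at the end of $B_j$. By (F5), at level $n_0$ we have $V_{(0)}\succeq\rho n_0\mathbf I/2$. For a tuple $\mathbf X$, put $x_i=[X_i]_S$ and $W=2\max_i\|x_i\|^2/(\rho n_0)$. Then $\|x_i\|_{V^{-1}}^2\le W$ whenever $V\succeq V_{(0)}$.

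By (F1), (F4), (2) and $\log T\le\log H+\Lambda$, for large $C_*$,
$$\mathbb E_{\mathbf X}[W\mathbf 1\{W>1\}]\le k2^{p/2}e^{-\rho n_0/16}\le\frac{\delta}{C_0T}.\tag{4}$$
So at level $n$, we have $W\le1$ in every period of the epoch.

For $j\ge1$, define
$$I_j=\log\frac{\det V_{(j)}}{\det V_{(j-1)}},\qquad\varphi_j(V,\mathbf X)=\max_i\Big\{\|x_i\|^2_{V^{-1}}-\frac{g_i(\hat\theta_{\tau-1})}{\gamma N_j}\Big\}\ge0.$$
If $p=0$, then $I_j$, $\varphi_j$ and $g_t$ vanish, so assume $p\ge1$. The selection rule, the matrix determinant lemma, and $y\le2\log(1+y)$ on $[0,1]$ give
$$\sum_{t\in B_j}\Big(\varphi_j(V_{t-1},\mathbf X_t)+\frac{g_t}{\gamma N_j}\Big)=\sum_{t\in B_j}\|x_t\|^2_{V_{t-1}^{-1}}\le2I_j.\tag{5}$$

Put $\bar\varphi_j=\min\{1,\varphi_j(V_{(j)},\cdot)\}$. Apply (F3) to $\min\{1,\varphi_j(V_{t-1},\mathbf X_t)\}$, and use that $\varphi_j$ decreases as $V$ increases. At level $N_j$,
$$N_j\,\mathbb E_{\mathbf X}\bar\varphi_j\le4I_j+CH_{N_j}.\tag{6}$$

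For $t\in B_{j+1}$ we have $\|x_t\|^2_{V_{(j)}^{-1}}\le\bar\varphi_j(\mathbf X_t)+g_t/(\gamma N_j)$. Sum this using (F3), (5), (6) and $N_{j+1}=2N_j$. At level $N_{j+1}$,
$$K:=\sum_{t\in B_{j+1}}\|x_t\|^2_{V_{(j)}^{-1}}\le16I_j+4I_{j+1}+CH_{N_j}.$$
The determinant–trace inequality gives
$$I_{j+1}\le p\log(1+K/p)\le p\log68+K/68.$$
Therefore $I_{j+1}\le I_j/4+CH_{N_j}$. It also gives $I_1\le p\log(1+n_0/p)\le\sqrt{pn_0}$. Since $H_{N_i}\le(1+j-i)H_{N_j}$ for $i\le j$, iteration yields
$$I_j\lesssim4^{-j}\sqrt{Hn_0}+H_{N_j}.\tag{7}$$
This contraction is what removes the usual factor $\log T$.

Define
$$\beta_\tau=\gamma\big(nH_n+n_0\sqrt{Hn_0}\big)=\nu_\tau\sqrt{L_\delta}\big(\sqrt{Hn}\,u(n)+2^{-\tau/2}n_0\big).$$
Since $\sum_jN_jH_{N_j}\lesssim nH_n$, inequalities (4)–(7) imply
$$G_\tau\le2\gamma\sum_jN_jI_j\lesssim\beta_\tau,\qquad n\gamma N_\tau\,\mathbb E_{\mathbf X}\varphi_\tau(V_{(\tau)},\mathbf X)\lesssim\beta_\tau.\tag{8}$$

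**Step 3. Bound the error on nearly optimal arms.** Let $\tau\ge1$ and $V=V_{(\tau)}$. We have $[\Delta_\tau]_S=V^{-1}\sum_{t\in E_\tau}x_t\tilde\varepsilon_t$. Given $\mathcal G$, the vector $V^{1/2}[\Delta_\tau]_S$ is $\sqrt2\nu_\tau$-sub-Gaussian. By (F1) and (3), at level $n$,
$$\|\Delta_\tau\|\lesssim\nu_\tau\sqrt{H_n/n_0}+\omega_\tau\lesssim\nu_\tau.$$

For a fixed fresh tuple, put $\xi_i=\langle x_i,[\Delta_\tau]_S\rangle/\|x_i\|_{V^{-1}}$, with $0/0=0$. Each $\xi_i$ is $\sqrt2\nu_\tau$-sub-Gaussian given $\mathcal G$. Jensen's inequality and (F1) give
$$\mathbb E\Big[\exp\big(\mathbb E_{\mathbf X}\max_i\xi_i^2/(8\nu_\tau^2)\big)\,\Big|\,\mathcal G\Big]\le2k.$$
Hence $\mathbb E_{\mathbf X}\max_i\xi_i^2\lesssim\nu_\tau^2L_\delta u(n)$ at level $n$. By the arithmetic–geometric mean inequality,
$$z_\tau\le\frac{\gamma N_\tau}8\varphi_\tau(V,\mathbf X)+\frac{2\max_i\xi_i^2}{\gamma N_\tau}+\max_i|\langle[X_i]_{S^c},[\theta^*]_{S^c}\rangle|.$$
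The last term has mean at most $2\sqrt L\,\omega_\tau\lesssim\nu_\tau\sqrt{LH_n/n}$, by (3) for the previous epoch. With (8) and $N_\tau=n/2$, this gives $n\zeta_\tau\lesssim\beta_\tau$.

**Step 4. Combine the estimates.** For $\tau=0$ we have $\hat\theta_0=0$. So $G_0=0$, $\|\Delta_0\|\le r$ and $n_0\zeta_0\le2r\sqrt Ln_0\lesssim\beta_0$. Also $N\lesssim n_0\Lambda$. Lemma 1 and (1) now yield
$$R_T\lesssim r\sqrt Ln_0\Lambda+\sum_\tau\beta_\tau\lesssim\nu\sqrt{HTL_\delta}+(\nu+r)\sqrt{L_\delta}\,n_0\Lambda .$$

With rank-one updates of $V_t^{-1}$, a period costs $O(k(1+p)^2)$ operations. Regression and screening cost $O(n(p^2+d))$ per epoch. The operation count follows from (2). ∎

## B Proof of Theorem 2

The following lemma replaces independence. Its proof is in Appendix D.

**Lemma 2.** *Under Assumption 2, let $v$ be a finitely valued random vector independent of the tuple $(Z_1,\dots,Z_k)$. Let $\iota\in[k]$ be any random index, which may depend on both. Let $v'$ be a copy of $v$ independent of the tuple and $\iota$. Then*
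$$\big(\mathbb E|\langle X_\iota,v\rangle|\big)^2\le\frac{12L}\kappa\,\mathbb E\langle X_\iota,v'\rangle^2 .$$

**Step 1. Localize the estimates.** Suppose $\theta^*$ is feasible in the regression after epoch $\tau$. Comparing squared losses gives
$$\|\Delta_\tau\|_{E_\tau}\le2\max_{|J|\le2s}\|\Pi_J\varepsilon\|,$$
where $\Pi_J$ projects onto the span of the design columns in $J$. The design is independent of the epoch's noise. Apply (F1) and a union bound over at most $(ed/s)^{2s}$ maximal supports.

For $\tau=0$ this gives $\|\Delta_0\|_{E_0}\le C_1\nu\sqrt H$ with probability $1-\delta/C_0$, which fixes $C_1$. Then $\theta^*\in\Theta$, and all $\Delta_\tau$ lie in $\mathcal K$. For $\tau\ge1$ it gives, at level $n_\tau$,
$$\|\Delta_\tau\|^2_{E_\tau}\lesssim\nu^2H_{n_\tau}.\tag{9}$$

In $E_0$, the selected vectors $Z_{t,i_t}$ are i.i.d. and satisfy (A1′) and (A2′). Apply (F5) on the image under $A^\top$ of each coordinate subspace of dimension $\min\{2s,d\}$. With probability $1-\delta/C_0$, every $2s$-sparse $v$ satisfies $\|v\|_{E_0}^2\ge\kappa n_0\|v\|_*^2/2$. For large $C_*$, all $v\in\mathcal K$ therefore satisfy
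$$\|v\|_*^2\le R_0^2:=\frac{8C_1^2\nu^2H}{\kappa n_0}\le\frac{b^2}{8(L+\Lambda)}.\tag{10}$$
By (F1) and (F4) with $c=L+\Lambda$,
$$\mathbb E_{\mathbf X}\big[b^{-2}m(v)^2\mathbf 1\{m(v)>b\}\big]\le e^{-\Lambda}\le H/T\qquad(v\in\mathcal K).\tag{11}$$
A volume bound gives $|\mathcal D|\le(ed/s)^{2s}(1+2\sqrt{T/H})^{2s}$, so $\log|\mathcal D|\lesssim H\Lambda$.

**Step 2. Bound the total weight.** Fix $\tau\ge1$, and write $n=n_\tau$ and $\lambda=\lambda_\tau$. Note that $\lambda b\le1$. Let $W_t$ be the total weight before period $t$, and $p_t$ the normalized weights. Put
$$Q_t=\mathbb E_t\sum_vp_t(v)\langle X_t,v\rangle^2.$$
Given the past, $v_t$ is independent of the tuple in period $t$. The selection rule and Lemma 2 give
$$\mathbb E_t\sum_vp_t(v)f_t(v)=\mathbb E_t|\langle X_t,v_t\rangle|-\frac{\mathbb E_tg_t}8\le\sqrt{\frac{12LQ_t}\kappa}-\frac{\mathbb E_tg_t}8.$$
For $x,y\in[0,1]$ we have $e^{x-y}\le1+2x-y/2$. Together with (11), this shows that
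$$\mathbb E_t\frac{W_{t+1}}{W_t}\le1+2\lambda\sqrt{\frac{12LQ_t}\kappa}-\frac{Q_t}{2b^2}+\frac H{2T}-\frac\lambda4\mathbb E_tg_t\le\exp\Big(\frac{25H\Lambda}{\kappa n}-\frac\lambda4\mathbb E_tg_t\Big).$$
The last step maximizes over $Q_t\ge0$ and uses $n\le2T$.

Apply Markov's inequality to the resulting supermartingale, and bound each weight by the total weight. At level $n$, for all $v\in\mathcal D$,
$$\lambda\sum_{t\in E_\tau}\Big(\min\{f_t(v),b\}+\frac{\mathbb E_tg_t}4\Big)\le\frac{\|v\|_{E_\tau}^2}{b^2}+CH\Lambda .$$
Since $H\Lambda/\lambda=\nu\sqrt{LHn}$, this implies
$$\sum_{t\in E_\tau}\big(\min\{f_t(v),b\}+\mathbb E_tg_t\big)\lesssim\Psi(v):=\nu\sqrt{LHn}\Big(1+\frac{\|v\|_{E_\tau}^2}{\nu^2H}\Big).\tag{12}$$

**Step 3. Bound the gaps and the prediction error.** Because $f_t(v_t)\ge0$, we have $0\le g_t\le8m_t(v_t)$. So $g_t$ has conditional $\psi_2$-norm $\lesssim\sqrt LR_0\le\nu$. Taking $v=0$ in (12) and applying (F2) gives, at level $n$,
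$$G_\tau\lesssim\nu\sqrt{LHn}\,u(n).$$

Next apply (F3) to $\min\{f_t(v),b\}/b$, with a union bound over $\mathcal D$. The additive error is $O(bH\Lambda)$, and $bH\Lambda\le H\Lambda/\lambda$. Since $f\le m$, removing the clipping costs at most $nbH/T\le2bH$ by (11). At level $n$,
$$n\,\mathbb E_{\mathbf X}f(v;\hat\theta_{\tau-1})\lesssim\Psi(v)\qquad\text{for all }v\in\mathcal D.\tag{13}$$

Write $\Delta_\tau=v+\eta$, where $v\in\mathcal D$, $\eta$ is $2s$-sparse, and $\|\eta\|_*\le R_0\sqrt{H/T}$. The map $w\mapsto(\sum_{t\in E_\tau}m_t(w)^2)^{1/2}$ is a seminorm. Apply (F1) on $1/2$-nets for $\|\cdot\|_*$ in the coordinate subspaces above. At level $n$, we get $\sum_tm_t(w)^2\lesssim nL\|w\|_*^2$ for all $2s$-sparse $w$.

By (10), it follows that $\|\eta\|_{E_\tau}^2\lesssim\nu^2H$. Then (9) gives $\|v\|^2_{E_\tau}\lesssim\nu^2H_n$. Finally, $z_\tau\le f(v;\hat\theta_{\tau-1})+m(\eta)$, so (13) yields
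$$n\zeta_\tau\lesssim\Psi(v)+n\sqrt LR_0\sqrt{H/T}\lesssim\nu\sqrt{LHn}\,u(n).$$

**Step 4. Combine the estimates.** We have $N=n_0$, $\|\Delta_\tau\|_*\le R_0\le\nu$, and $n_0\zeta_0\le2n_0\sqrt LR_0\lesssim\nu\sqrt{LHn_0}$. Lemma 1 and (1) give $R_T\lesssim r\sqrt Ln_0+\nu\sqrt{LHT}$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Take $\sigma=1$. Set
$$D=\lfloor d/s\rfloor,\qquad n=\max\{T,\lceil s\log(ed/s)\rceil\},\qquad a^2=\min\Big\{\frac{\nu^2\log D}{40n},\frac{r^2}s\Big\}.$$
Extend the policy arbitrarily to $n$ periods, and count its randomization as part of the data.

Choose $s$ disjoint groups of $D$ coordinates, and draw $\theta$ independently across groups. A group is zero with probability $1/2$. Otherwise one uniformly chosen coordinate in it equals $a$. All other coordinates are zero.

For a coordinate $j$ in a group, let $\mathbb P^j$ condition on $\theta_j=a$, and let $\mathbb P^{0j}$ condition on its group being zero. Note that $\mathbb P^{0j}\le2\mathbb P$.

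**Step 1. Few coordinates are measured unusually well.** Let $\mathcal H_j=\{\sum_{t\le n}[X_t]_j^2>10n\}$, and let $F$ count the events $\mathcal H_j$ that occur. For a fixed action sequence, these events are independent. Each has probability at most $2^{n/2}e^{-10n/4}\le e^{-2n}$.

Summing over the $k^n$ action sequences gives $\mathbb Ee^{nF}\le k^n(1+e^{-n})^d$. Since $de^{-n}\le s$, Jensen's inequality gives
$$\mathbb EF\le\log k+s\le2\sqrt{sd}\le3s\sqrt D.$$
So the average of $\mathbb P^{0j}(\mathcal H_j)$ over the $sD$ coordinates is at most $6/\sqrt D$.

**Step 2. The posterior mean stays small.** Let $q_j$ be the posterior probability of $\theta_j=a$ after $n$ periods, and put $\mathcal E_j=\{q_j>1/100\}$. At most $100$ of these events occur in any group. So the average of $\mathbb P^{0j}(\mathcal E_j)$ is at most $100/D$.

Put $\chi_t=\mathbf 1\{\sum_{t'\le t}[X_{t'}]_j^2\le10n\}$. Stop the experiment just before the reward of the first period with $\chi_t=0$, if there is one. The stopped data determine the event $\mathcal E_j\cup\mathcal H_j$. Given the other groups, the stopped likelihood ratio of $\mathbb P^j$ to $\mathbb P^{0j}$, evaluated under $\mathbb P^{0j}$, is
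$$\mathcal L=\exp\sum_{t\le n}\chi_t\Big(\frac{a[X_t]_j\varepsilon_t}{\nu^2}-\frac{a^2[X_t]_j^2}{2\nu^2}\Big).$$
Its square is a mean-one exponential martingale times $\exp(a^2\sum_t\chi_t[X_t]_j^2/\nu^2)$. Hence $\mathbb E^{0j}\mathcal L^2\le e^{10na^2/\nu^2}\le D^{1/4}$. By Cauchy–Schwarz,
$$\mathbb P^j(\mathcal E_j)\le D^{1/8}\sqrt{\mathbb P^{0j}(\mathcal E_j)+\mathbb P^{0j}(\mathcal H_j)} .$$
The average over $j$ is $O(D^{-1/8})$, which is at most $1/100$ when $C$ is large.

Let $\bar\theta_t$ be the posterior mean after $t$ periods. For $t\le n$,
$$\mathbb E\|\bar\theta_t\|^2\le a^2\sum_j\mathbb Eq_j^2=\frac{a^2}{2D}\sum_j\mathbb E^jq_j\le\frac{a^2}{2D}\sum_j\Big(\frac1{100}+\mathbb P^j(\mathcal E_j)\Big)\le\frac{a^2s}{100}.$$

**Step 3. Pass to regret.** Let $\mu_k\asymp\sqrt{\log k}$ be the expected maximum of $k$ independent standard normals. The oracle earns $\mu_k\mathbb E\|\theta\|$ per period, and
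$$\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2/(a\sqrt s)=a\sqrt s/2.$$
Fresh covariates are independent of $\theta$ and the past. As in Singhvi et al. (2026), this gives
$$\mathbb E\langle X_t,\theta\rangle=\mathbb E\langle X_t,\bar\theta_{t-1}\rangle\le\mu_k\mathbb E\|\bar\theta_{t-1}\|\le\mu_ka\sqrt s/10 .$$
Thus $\mathbb ER_T\ge0.4\,\mu_ka\sqrt s\,T$. By (F1), $\mathbb ER_T^2\le16La^2sT^2$.

The Paley–Zygmund inequality shows that $R_T\ge0.2\,\mu_ka\sqrt s\,T$ with probability at least an absolute constant. The same then holds for some fixed $\theta$ in the support of the prior. Substituting $a$ and using $\log D\asymp\log(ed/s)$ finishes the proof. ∎

### C.2 Proof of Proposition 2

Let $X=(B,U)$, where $B$ is a uniform sign. Given $B=-1$, let $U$ be uniform on $\{\pm1\}^{d-1}$. Given $B=1$, let $U$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$. Both conditional laws are $1$-sub-Gaussian, so $X$ is too, and $\mathbb EXX^\top\succeq\mathbf I/2$.

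Let $R$ be the supremum in the statement. Under $\theta^0=(1/2,0)$, playing an arm with $B=-1$ costs $1$ unless all arms have $B=-1$. The expected number of such plays is at most $R+2^{-k}T\le R+T/k$. Hence some $j\le k$ satisfies $\mathbb E_0\sum_t[U_t]_j^2\le R+2T/k$.

Put $a=\frac14(R+2T/k+1)^{-1/2}$ and $\theta^\pm=(1/2,\pm a\mathbf e_j)$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/32$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$.

In each period, independently of the past, both $(1,\mathbf e_j)$ and $(1,-\mathbf e_j)$ are offered with probability at least $(1-e^{-1/12})^2$. When they are, the gaps of any arm under $\theta^+$ and $\theta^-$ sum to at least $2a$. Integrating against the minimum of the two laws of the past gives $R\gtrsim aT$. So $R^2(R+2T/k+1)\gtrsim T^2$, which implies the claim. ∎

## D Proofs of Auxiliary Results

### D.1 Proof of Lemma 1

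Fix a tuple. Write $g_i^*=g_i(\theta^*)$, $g_i^\tau=g_i(\hat\theta_\tau)$ and $a_\tau=2\sum_{j\le\tau}4^{j-\tau}z_j$. We claim that
$$|g_i^\tau-g_i^*|\le g_i^*/2+a_\tau\qquad\text{for all }i.\tag{14}$$
This is immediate for $\tau=0$. Assume it for $\tau-1$, and put $y=z_\tau+a_{\tau-1}/8=a_\tau/2$. Then
$$|\langle X_i,\Delta_\tau\rangle|\le z_\tau+g_i^{\tau-1}/8\le y+g_i^*/2.$$
So the largest estimated reward is within $y$ of the largest true reward. Adding the two errors proves (14).

By (14), a non-uniform period $t\in E_\tau$ has regret at most $2g_t+2a_{\tau-1}(\mathbf X_t)$. The function $a_{\tau-1}$ is fixed before the epoch, and $0\le z_j\le m(\Delta_j)$. By (F1) and (F2), at level $n_\tau$,
$$\sum_{t\in E_\tau}a_{\tau-1}(\mathbf X_t)\lesssim\sum_{j<\tau}4^{j-\tau}\Big(n_\tau\zeta_j+\|\Delta_j\|_*\sqrt{Ln_\tau H_{n_\tau}}\Big).$$
Sum over $\tau$, using $n_\tau=2^{\tau-j}n_j$ and $H_{n_\tau}\le H_{n_j}$. This gives the sum in the lemma.

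The $N\ge H$ uniform periods occur at deterministic times. By (F1) and Cauchy–Schwarz, they cost $O(r\sqrt LN)$ with probability $1-\delta/C_0$. ∎

### D.2 Proof of Lemma 2

Take $\sigma=1$. Put $w=A^\top v$, $M=\mathbb EZ_\iota Z_\iota^\top$, and
$$Q=\mathbb E\,w^\top Mw=\mathbb E\langle X_\iota,v'\rangle^2.$$
Let $P$ project onto the eigenvectors of $M$ with eigenvalue below $\kappa/2$, and let $q$ be its rank. If $q\ge1$, then (A3′) and a union bound give
$$\frac{\kappa q}2>\operatorname{tr}(PM)\ge\mathbb E\min_i\|PZ_i\|^2\ge\kappa q\,(1-2ke^{-\kappa q}).$$
Hence $q\le\log(4k)/\kappa\le2L/\kappa$.

Almost surely $Z_\iota$ lies in the range of $M$, and $P$ commutes with $M$. With $M^+$ the pseudo-inverse, Cauchy–Schwarz gives
$$\mathbb E|\langle Z_\iota,Pw\rangle|\le\big(\mathbb E\|PZ_\iota\|^2_{M^+}\big)^{1/2}\big(\mathbb E\|Pw\|_M^2\big)^{1/2}\le\sqrt{qQ}.$$

On the complementary subspace, $M\succeq\kappa\mathbf I/2$. Since $w$ is independent of the tuple, the sub-Gaussian maximal inequality gives
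$$\mathbb E\max_i|\langle Z_i,(\mathbf I-P)w\rangle|\le\sqrt{2L}\;\mathbb E\|(\mathbf I-P)w\|\le2\sqrt{LQ/\kappa}.$$
Add the two bounds and use $(2+\sqrt2)^2<12$. ∎

### D.3 Proof of Proposition 1

Take $\sigma=1$, so that $\rho\le1$ and $\mathbb E\|PZ\|^2\ge\rho q$. In case (a), (F6) gives $\mathbb P(\|PZ\|^2\le\rho q/2)\le2e^{-c\rho^2q}$.

In case (b), integrating the tail gives $\operatorname{Var}\|PZ\|\le4$. For $q\ge8/\rho$, it follows that $\mathbb E\|PZ\|\ge\sqrt{\rho q/2}$, and hence $\mathbb P(\|PZ\|^2\le\rho q/8)\le2e^{-\rho q/16}$. For smaller $q$, the right side exceeds $1$. So $\kappa=\rho/16$ works. ∎

## E Standard Inequalities

Below, $x>0$, and all constants are absolute.

**(F1)** If $W\in\mathbb R^q$ is $\varsigma$-sub-Gaussian, then $\mathbb E\exp(\|W\|^2/(4\varsigma^2))\le2^{q/2}$. To see this, average the defining inequality over a Gaussian vector $a$. Consequently, for $\sigma=1$ and fixed $v$,
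$$\mathbb E\exp\frac{m(v)^2}{4\|v\|_*^2}\le2k,\qquad\mathbb E\,m(v)^2\le4L\|v\|_*^2,\qquad\|m(v)\|_{\psi_2}\lesssim\sqrt L\|v\|_*.$$
Over $n$ periods, $\sum_tm_t(v)^2\le4(nL+x)\|v\|_*^2$ with probability at least $1-e^{-x}$.

**(F2)** (Azuma–Hoeffding.) If $n$ adapted variables $y_t$ have conditional $\psi_2$-norm at most $K$, then $\sum_t(y_t-\mathbb E_ty_t)\lesssim K\sqrt{nx}$ with probability at least $1-e^{-x}$.

**(F3)** For adapted $y_t\in[0,1]$, each of
$$\sum_ty_t\le2\sum_t\mathbb E_ty_t+x,\qquad\sum_t\mathbb E_ty_t\le2\sum_ty_t+2x$$
holds with probability at least $1-e^{-x}$. These follow from Markov's inequality and the bounds $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

**(F4)** For $y\ge0$ and $c\ge1$, we have $y\mathbf 1\{y>1\}\le e^{-c}e^{2cy}$.

**(F5)** (Wainwright, 2019, Theorem 6.5.) For i.i.d. $1$-sub-Gaussian vectors $W_1,\dots,W_n\in\mathbb R^q$, with probability at least $1-e^{-x}$,
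$$\Big\|\frac1n\sum_tW_tW_t^\top-\mathbb EW_1W_1^\top\Big\|\lesssim\sqrt{\frac{q+x}n}+\frac{q+x}n.$$

**(F6)** (Hanson–Wright; Rudelson and Vershynin, 2013, Theorem 1.1.) Let $W$ have independent $1$-sub-Gaussian coordinates, and let $P$ be an orthogonal projection of rank $q\ge1$. Then for $y>0$,
$$\mathbb P\big(\big|\|PW\|^2-\mathbb E\|PW\|^2\big|\ge y\big)\le2\exp\big(-c\min\{y^2/q,\,y\}\big).$$
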